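\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\nul}{\operatorname{null}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{How Fast Can Iterative Decoding for Erasure Correlated Sources Become Universal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies binary linear codes for sending erasure correlated sources of length $k$ over erasure channels that are unknown to the encoders. Under joint maximum likelihood decoding, one code works everywhere in the Slepian--Wolf region up to a gap of $O(k^{-1/2})$. We show that the best gap under iterative decoding, at a fixed small failure probability, is $\Theta((\ln k/k)^{1/3})$ in three settings. The first has two sources of known correlation and peeling decoding on arbitrary generator matrices. The other two have either two sources of unknown correlation or three sources of known correlation, and they allow any decoder that exchanges recovered source bits between the users, even with optimal component decoders. In these two settings the best error exponent at gap $\delta$ is $\Theta(\delta^3)$, while maximum likelihood decoding attains order $\delta^2$. The lower bounds hold for every linear code. The upper bounds are attained by a Luby-Transform (LT) code with non-uniformly sampled inputs, which is universal under peeling for any fixed number of sources that each have a positive fraction of unshared bits.
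\end{abstract}

\section{Introduction}
Several sensors observe correlated binary sequences of length $k$. They encode separately and transmit to one receiver over independent erasure channels. Recovery is possible when the amounts of data delivered satisfy the Slepian--Wolf conditions \cite{SW}. A code is \emph{universal} if it works throughout this region, so that the encoders need not know the operating point. Random linear codes with joint maximum likelihood (ML) decoding are universal, and they come within $O(k^{-1/2})$ of the boundary.

Yedla, Pfister and Narayanan \cite{YPN09} asked whether iterative decoding can do the same. They found that an LT code \cite{Luby} designed for the extremal symmetric point fails at a corner point, and their simulations pointed to the decoder as the cause. They later suggested that universality must be traded against decoding complexity \cite{YPN10}. For infinite length, the question was answered positively by spatial coupling \cite{YPN11,YJNP}, which also gives universal codes for single-user channels \cite{KRU}. For single-user channels, Mergen has since found universal uncoupled ensembles, and Kudekar and Urbanke have shown that these need exponentially large degrees (see \cite{KU} for both results). In the opposite direction, a capacity-achieving code is known to give asymptotically no extrinsic information until it can decode \cite{PSS}, which makes it a poor partner in an iterative scheme.

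All of these results take the length to infinity first. They leave open whether a well-chosen code lets iterative decoding match ML decoding, or whether some loss is built into the decoder. In the three settings of Theorem~\ref{thm:main}, we show that there is a loss that no linear code avoids, and we find its order exactly. The lower bound assumes no sparsity, random interleaving or coupling structure, and it does not use density evolution. We know of no earlier finite-length bound of this kind.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:summary} states the results.

\section{System Model for Erasure Correlation}
\label{sec:model}
There are $m$ sources, also called users. At each index $i\in[k]=\{1,\dots,k\}$, a partition $Z_i$ of $[m]$ is drawn independently from a law $\pi$. Users in the same block of $Z_i$ observe the same uniform bit, and different blocks observe independent bits. The receiver knows $Z=(Z_1,\dots,Z_k)$. Let $\pi_B$ be the probability that $B$ is a block. Two laws are of special interest.
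\begin{itemize}
\item Under $\pi^{(2)}_p$, with $0<p<1$, there are two users, who form one block with probability $p$. This is the model of \cite{YPN09}.
\item Under $\pi^{(3)}_p$, with $0<p<1/3$, there are three users. Each of the three pairs is a block with probability $p$. With probability $1-3p$, all blocks are singletons.
\end{itemize}

\subsection{Linear Codes}
User $j$ encodes with a binary $k\times n$ generator matrix, where $n\ge 2k$. The matrices may be random, independently of the sources and channels, and are known to the receiver. Failure probabilities are averaged over them. Channel $j$ erases each symbol independently with probability $\epsilon_j$, so it delivers $a_j=(1-\epsilon_j)n/k$ symbols per source bit on average. The channels have \emph{gap} $\delta$ if
\begin{equation}\label{eq:sw}
\sum_{j\in J}(a_j-\delta)\ \ge\ \sum_{B\subseteq J}\pi_B\qquad\text{for all nonempty }J\subseteq[m].
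\end{equation}
For $\delta=0$ these are the Slepian--Wolf conditions.

\subsection{Iterative Decoders}
The state of the decoder is $(K_1,\dots,K_m)$, where $K_j$ is the set of indices at which the bit of user $j$ is known. A component decoder maps a set $S$ of known indices to the set $\cl_j(S)\supseteq S$ that it can recover with the help of the symbols received from user $j$. Initially $K_j=\cl_j(\emptyset)$. If $j$ and $j'$ are in the same block of $Z_i$ and $i\in K_{j'}\setminus K_j$, then a \emph{transfer} at $i$ replaces $K_j$ by $\cl_j(K_j\cup\{i\})$. Transfers continue as long as possible. By monotonicity, the final state does not depend on their order. Decoding succeeds if every $K_j$ is then $[k]$. We use two kinds of component decoders.
\begin{itemize}
\item The \emph{peeling} decoder repeatedly uses a received symbol with exactly one unknown input. This is belief propagation on the graph of the generator matrices.
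\item The \emph{turbo} decoder recovers every bit of user $j$ that is determined by the bits in $S$ and the symbols received from user $j$.
\end{itemize}
The turbo decoder is at least as strong as belief propagation on any Tanner graph made of one graph per user, joined by the correlation checks. The individual graphs may contain punctured bits, precodes, redundant checks or spatial coupling.

For a decoder and a set $\mathcal P$ of laws, let $\delta^*$ be the infimum of all $\delta$ such that one code has failure probability at most $\eta$ for every $\pi\in\mathcal P$ and all channels with gap $\delta$. Throughout, we write
\[
\lambda=\ln(k/\eta).
\]

\subsection{Two Benchmarks}
\label{sec:bench}
Let $n_j$ be the number of symbols received from user $j$, and let $b(J)$ be the number of blocks of $Z_1,\dots,Z_k$ contained in $J$. Choose the generator matrices uniformly and independently. A union bound over the source differences that are nonzero exactly for the users in $J$ bounds the conditional failure probability of joint ML decoding by $\sum_{J\ne\emptyset}2^{\,b(J)-\sum_{j\in J}n_j}$. By Chernoff's bound, the failure probability at gap $\delta\le1$ is $O(e^{-c\delta^2k})$ for every law.

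The turbo decoder attains the same order if only the symmetric point $a_1=a_2=1-p/2+\delta$ of $\pi^{(2)}_p$ is required. Split $[k]$ into halves and code each half randomly. User 1 divides its symbols between the halves in the ratio $(1+\delta):(1-p+\delta)$, and user 2 uses the opposite ratio. Each half is then decoded one user at a time.

\section{Outline of the Paper and Summary of Results}
\label{sec:summary}
Universality alone and turbo decoding alone therefore each allow a gap of order $k^{-1/2}$. Our main result gives the cost of being both universal and iterative.

\begin{theorem}\label{thm:main}
Consider one of the following settings:
\begin{enumerate}
\item[(i)] $\mathcal P=\{\pi^{(2)}_p\}$, with the peeling decoder;
\item[(ii)] $\mathcal P=\{\pi^{(2)}_p,\pi^{(2)}_{p/2}\}$, with the turbo decoder;
\item[(iii)] $\mathcal P=\{\pi^{(3)}_p\}$, with the turbo decoder.
\end{enumerate}
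There are $c,C,k_0>0$, depending only on $p$, such that
\[
c\left(\frac{\ln(k/\eta)}{k}\right)^{1/3}\ \le\ \delta^*\ \le\ C\left(\frac{\ln(k/\eta)}{k}\right)^{1/3}
\]
whenever $k\ge k_0$, $\eta\le 1/20$ and $\lambda\le k/\ln^2k$. In settings (ii) and (iii), this holds for all $\lambda\le ck$.
\end{theorem}

In particular, in settings (ii) and (iii) the best failure probability at a small fixed gap $\delta$ is $e^{-\Theta(\delta^3k)}$ as $k\to\infty$. The theorem combines two results.
\begin{itemize}
\item In Section~\ref{sec:design}, we design an LT code that gives the upper bounds (Theorem~\ref{thm:ach}, with $\alpha=1-p$ or $\alpha=1-2p$).
\item In Section~\ref{sec:converse}, we show that no linear code does better (Theorem~\ref{thm:conv}). Only the extremal symmetric point and one corner point per user are used.
\end{itemize}

\section{Design and Analysis of LT Codes}
\label{sec:design}
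\subsection{The Ensemble}
Fix $m$ and $\alpha\in(0,1]$, and let $\mathcal P_\alpha$ be the set of laws with $\pi_{\{j\}}\ge\alpha$ for all $j$. For large constants $C_0$ and $C_1$, depending only on $m$ and $\alpha$, put
\[
\theta=(C_1\lambda/k)^{1/3},\qquad w=\theta k,\qquad D=\lceil e^{1/\theta}\rceil,\qquad v_i=\frac{e^{-i/w}}{V},\qquad V=\sum_{i=1}^k e^{-i/w}.
\]
All output symbols of all users are generated independently. The type of a symbol is drawn with probability proportional to the mass listed below.
\begin{itemize}
\item A \emph{main symbol} of degree $d\in[D]$ has mass $w(1/d+\one\{d=D\})$. It has $d$ sockets, each attached independently to bit $i$ with probability $v_i$. Sockets attached to a bit with $dwv_i>144\lambda^2/\alpha$ are then \emph{pruned}. The symbol is the binary sum over the remaining sockets.
\item A \emph{cleanup symbol} of level $\ell\in\{1,\dots,\lfloor\log_2w\rfloor+1\}$ has mass $C_0(2^\ell+\lambda)$. It contains each bit independently with probability $2^{-\ell}$.
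\end{itemize}
Non-uniform sampling was used for unequal error protection in \cite{RVF}. Here it creates a decoding wave of width about $w$, as in coupled LT codes \cite{AU}. Degree profiles that are flat on a logarithmic scale also underlie the universal single-user ensembles in \cite{KU}.

\subsection{The Whole Region}
The following calculation motivates the design. Let $x_j$ be the total weight $\sum v_i$ of the bits unknown to user $j$. Symbols with a single unknown input have then pointed at bit $i$ about $v_iy_j$ times, where $y_j\approx a_jw/x_j$ because the degrees are harmonic. Write $y(B)=\sum_{j\in B}y_j$. Because the weights are geometric,
\[
x_j\approx\sum_{B\ni j}\pi_B\sum_i v_ie^{-v_iy(B)}\approx w\sum_{B\ni j}\frac{\pi_B}{y(B)}.
\]
A fixed point thus needs $a_j\approx\sum_{B\ni j}\pi_B\,y_j/y(B)$. Summing over $j$ eliminates the unknowns and gives equality in the Slepian--Wolf sum constraint.

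\begin{theorem}\label{thm:ach}
There are $c,C,k_0>0$, depending only on $m$ and $\alpha$, with the following property. Let $k\ge k_0$, $\eta<1$ and $\lambda\le k/\ln^2k$. For every $\pi\in\mathcal P_\alpha$ and all channels with gap $C(\lambda/k)^{1/3}$, peeling decoding of this ensemble fails with probability at most $\eta$. The expected degree of an output symbol is $O(\lambda^2)$.

If the cleanup symbols are replaced by uniformly random columns of total mass $C_0w$, then the same failure bound holds under turbo decoding for all $\lambda\le ck$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}
The obstruction for LT codes found in \cite{YPN09} therefore disappears when the inputs may be sampled non-uniformly. At fixed $\eta$, an average degree of $O(\ln^2k)$ suffices.

\section{A Lower Bound for All Linear Codes}
\label{sec:converse}
\subsection{The Extremal Symmetric Point and the Corner Points}
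Let $q=(m-1)p/2$. In each setting, the \emph{symmetric point} has law $\pi^{(m)}_p$ and $a_j=1-q+\delta$ for all $j$. For each user $j$, name the other users $j'$ and, if $m=3$, $j''$. The \emph{corner point of user $j$} is given in the following table. All of these points have gap $\delta$.
\begin{center}
\begin{tabular}{c|c|c|c|c}
setting & law & $a_j$ & $a_{j'}$ & $a_{j''}$\\ \hline
(i) & $\pi^{(2)}_p$ & $1-p+\delta$ & $1+\delta$ & \\
(ii) & $\pi^{(2)}_{p/2}$ & $1-p/2+\delta$ & $1+\delta$ & \\
(iii) & $\pi^{(3)}_p$ & $1-p+\delta$ & $1+\delta$ & $1-2p+\delta$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:conv}
In each setting there are $c,k_0>0$, depending only on $p$, with the following property. Let $k\ge k_0$, $0\le\delta\le1$ and $\eta\le1/20$. Suppose that a linear code has failure probability at most $\eta$ at the symmetric point under the iterative decoder of that setting, and at every corner point under joint ML decoding. Then
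\[
\delta\ \ge\ c\min\{1,(\lambda/k)^{1/3}\}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\subsection{The Source of the Loss}
Let $\Delta\approx\delta k$ be the total redundancy. The first part of the proof shows that a code which is good at the corner points keeps the users in step at the symmetric point. At any time, only $O(\Delta)$ indices are known to some users and not to others.

The second part shows that this is wasteful. While $\Delta$ indices are processed, the number of shared ones fluctuates by about $\sqrt\Delta$. A reliable decoder must tolerate this, so it usually keeps going when $\sqrt\Delta$ shared indices are hidden from it. Since the users stay in step, both of them soon recover the hidden bits, and those correlation checks were redundant. Repeating this $k/\Delta$ times gives $\Delta\gtrsim k/\sqrt\Delta$. The factor $\lambda$ arises because the decoder must also survive rare fluctuations.

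\section{Conclusions and Future Work}
In the three settings considered, universal iterative decoding needs an overhead of order $k^{2/3}\ln^{1/3}(k/\eta)$ symbols, and a weighted LT code under peeling attains it. In settings (ii) and (iii), neither a different linear code nor stronger component decoders can improve this order. To approach ML performance there, a decoder for a linear code must exchange more than recovered source bits.

Two questions remain.
\begin{itemize}
\item For two sources with known $p$, our lower bound covers only peeling on the generator matrices. We do not know whether it holds for the turbo decoder, or for belief propagation on punctured LDPC codes.
\item We have treated only erasure correlation and erasure channels. It is open whether the same law holds for other sources and channels.
\end{itemize}

\appendices
\section{Proof of Theorem \ref{thm:ach}}
\label{app:ach}
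Implied constants depend on $m$, $\alpha$ and $C_0$, but not on $C_1$. For large $k$, the parameter $\theta$ is small and $\lambda\ln k\le w$. Note that $\theta^2w=C_1\lambda$.

We may assume $a_j\le2$. Indeed, extra erasures cannot help, and lowering $a_j$ to $2$ preserves (\ref{eq:sw}) because $\sum_{B\ni j}\pi_B=1\le 2-\delta$. Also $a_j\ge\alpha$ by (\ref{eq:sw}). The total mass of all symbol types is $k+O(w)$. Hence the expected number of symbols of a given type received from user $j$ is $b_j$ times its mass, where $b_j=a_j-O(\theta)\ge\alpha/2$. We first analyze the code without pruning.

\subsection{Exponential Clocks}
We reveal the graph during decoding, in the spirit of \cite{JL}. Partition $[0,1]$ into intervals $I_i$ of length $v_i$, and regard each socket as a uniform point. Each user $j$ has a \emph{live region} of length $x_j$, initially $[0,1]$. The intervals of the bits known to $j$ are removed from it continuously, one after another. A received main symbol is \emph{released} when only one of its sockets is still live. That socket is then revealed, and its bit becomes known if it was not known already. This is a valid peeling step. Transfers are made whenever possible.

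Given the past, the live sockets of unreleased symbols are independent and uniform on the live region. So, whatever the order of removal, the value $\xi$ of $x_j$ at which a symbol of degree $d$ is released is distributed as the second smallest of $d$ uniform variables, with $\xi=1$ if $d=1$. At release, the last socket is uniform on the live region.

We may therefore generate the process as follows. Draw all $\xi$ independently in advance. Give each user an independent unit-rate Poisson process on $[0,1]\times[0,\infty)$ and a clock $y_j$, initially $0$. At each release, advance $y_j$ to the time of the next Poisson point located in the live region, and use this location as the revealed socket. The clock advances by $E/\xi$, where $E$ is a standard exponential variable independent of the past and of all the $\xi$. Give fresh variables $E$ to symbols that are never released. For each user, the variables $E$ are then i.i.d.\ and independent of the $\xi$.

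Let $\tau_{j,i}$ be the time of the first Poisson point of user $j$ located in $I_i$. The $\tau_{j,i}$ are independent exponential variables of rates $v_i$, independent of $Z$. If bit $i$ is unknown to $j$, then $I_i$ has always been live, and so
\begin{equation}\label{eq:clock}
\tau_{j,i}>y_j.
\end{equation}

\subsection{Two Concentration Bounds}
Let $\Gamma_j(x)$ be the sum of $E/\xi$ over the received main symbols of user $j$ with $\xi\ge x$. For $d\ge2$, the density of $\xi$ is $d(d-1)\xi(1-\xi)^{d-2}$. Hence $\E[\one\{\xi\ge x\}/\xi]=d(1-x)^{d-1}$, and this also holds for $d=1$. For $1/D\le x\le1$,
\[
\E\,\Gamma_j(x)=b_jw\left[\frac{1-(1-x)^D}{x}+D(1-x)^{D-1}\right]\ge\frac{b_jw}{x}.
\]
Now $x\Gamma_j(x)$ is a sum of independent nonnegative terms, one per transmitted symbol, and the second moment of each is at most twice its mean. Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, it falls below $1-\theta$ times its mean with probability at most $e^{-\theta^2b_jw/4}$. Apply this at the integer powers of $1+\theta$ in $[1/D,1]$, and use monotonicity in between. Outside these bad events,
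\begin{equation}\label{eq:gamma}
x\,\Gamma_j(x)\ge(a_j-O(\theta))w\ge\alpha w/2\qquad\text{for all }x\in[1/D,1].
\end{equation}

For $j\in J\subseteq[m]$ and positive numbers $z=(z_{j'})_{j'\in J}$, define
\[
X_j(J,z)=\sum_iv_i\,\one\{\text{the block $B\ni j$ of $Z_i$ lies in $J$, and $\tau_{j',i}>z_{j'}$ for all $j'\in B$}\}.
\]
If $f\ge0$ is unimodal and $u_i=u_0e^{-i/w}$, then $\sum_if(u_i)\le w\int_0^\infty f(u)\,du/u+\max f$. Taking $f(u)=ue^{-u}$ and writing $z(B)=\sum_{j'\in B}z_{j'}$ gives
\[
\E[z_jX_j]=\sum_{j\in B\subseteq J}\pi_B\,z_j\sum_iv_ie^{-v_iz(B)}\le(w+1)\sum_{j\in B\subseteq J}\pi_B\frac{z_j}{z(B)},
\]
where the sums are over $B$. The terms of $z_jX_j$ are independent. The $i$th equals $u_i=z_jv_i$ with probability at most $e^{-u_i}$ and is zero otherwise. So, for $0<s\le1/2$,
\[
\ln\E\, e^{s(z_jX_j-\E[z_jX_j])}\le\frac{s^2}{2}\sum_iu_i^2e^{-u_i/2}=O(s^2w).
\]
Except with probability $e^{-\Omega(\theta^2w)}$, we therefore have
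\begin{equation}\label{eq:X}
z_jX_j(J,z)\le w\sum_{j\in B\subseteq J}\pi_B\frac{z_j}{z(B)}+O(\theta w).
\end{equation}
We require (\ref{eq:X}) for all $J$ and $j$, and for all $z$ whose entries are integer powers of $1+\theta$ in $[1,2wD]$. Together with (\ref{eq:gamma}), this excludes $k^{O(1)}$ events, each of probability $e^{-\Omega(C_1\lambda)}$. For large $C_1$, their total probability is at most $\eta/3$.

\subsection{The Decoder Does Not Stop Early}
When the process halts, $x_j$ is the weight of the bits unknown to $j$. Suppose that $x_j<1/D$. Then fewer than $1/(Dv_k)\le V\le w$ bits are unknown to $j$, and we inspect its cleanup symbols from the top level down. Their inputs have not been examined before.

While the number $u$ of unknown bits lies in $[2^{\ell-1},2^\ell)$, a symbol of level $\ell$ recovers one of them with probability $u2^{-\ell}(1-2^{-\ell})^{u-1}\ge1/(2e)$. On average, at least $\alpha C_0(2^\ell+\lambda)/2$ such symbols are received. For large $C_0$, Chernoff's bound shows that they bring $u$ below $2^{\ell-1}$ except with probability $e^{-\lambda}$. Over all levels and users, these failures have probability at most $\eta/3$. Otherwise user $j$ learns all its bits. We call it \emph{finished} and resume the process for the other users.

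Suppose now that the process halts with a nonempty set $J$ of unfinished users, all with $x_j\ge1/D$. Every symbol with $\xi\ge x_j$ has been released, so $y_j\ge\Gamma_j(x_j)$. By (\ref{eq:gamma}), there are powers $z_j\le y_j$ of $1+\theta$ in $[1,2wD]$ with $z_jx_j\ge(a_j-O(\theta))w$. A bit unknown to $j$ is unknown to its whole block, so that block lies in $J$. By (\ref{eq:clock}), $x_j\le X_j(J,z)$. Summing (\ref{eq:X}) over $j\in J$ gives
\[
\sum_{j\in J}a_j\le\sum_{B\subseteq J}\pi_B+O(\theta).
\]
This contradicts (\ref{eq:sw}) when the gap is a large enough multiple of $\theta$. Hence all users finish.

\subsection{Pruning and the Turbo Variant}
Except with probability $\eta/3$, we have $\tau_{j,i}\le3\lambda/v_i$ for all $i$ and $j$, and $d\xi\le24\lambda$ for all received main symbols. Indeed, each of these conditions fails with probability at most $e^{-3\lambda}$. For the second, note that $\Pr(\xi>t)=\Pr(\mathrm{Bin}(d,t)\le1)\le e^{-dt/8}$ when $dt\ge2$.

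Suppose that the release of a symbol of degree $d\ge2$ recovers a new bit $i$. Just before the release, $y_j\ge\Gamma_j(x)$ for every $x>\xi$. By (\ref{eq:gamma}) and (\ref{eq:clock}),
\[
\frac{\alpha wd}{48\lambda}\le\frac{\alpha w}{2\max\{\xi,1/D\}}\le y_j<\tau_{j,i}\le\frac{3\lambda}{v_i}.
\]
So the socket that recovers $i$ is not pruned. Symbols with $d=1$ are never pruned, since $V\ge w/e$. The same peeling steps are therefore valid in the pruned code.

Summing a geometric series shows that a main symbol keeps $O(\lambda^2)$ sockets on average. The cleanup symbols add $O(\sum_\ell(2^\ell+\lambda)2^{-\ell})=O(\lambda)$ to the expected degree.

For the turbo variant, $\lambda\le ck$ makes $\theta$ small and $\lambda\le w$, and the total mass is again $k+O(w)$. Only the cleanup step changes. For large $C_0$, except with probability $e^{-\lambda}$, at least $3w$ uniform columns are received from a given user. They determine its at most $w$ unknown bits except with probability $2^{-2w}\le e^{-\lambda}$. \hfill\IEEEQED

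\section{Proof of Theorem \ref{thm:conv}}
\label{app:conv}
Constants depend only on $p$, and $k$ is large. In the first three subsections, the generator matrices and the erasure patterns are fixed, and $Z$ is random with law $\pi^{(m)}_p$.

An index is \emph{shared} if $Z_i$ contains a pair. This has probability $\rho=\binom m2p<1$. A shared index is \emph{wasted} if both users of its pair know it although no transfer was made at it. A wasted index stays wasted. Let $\omega$ be the number of wasted indices. The \emph{spread} of a state is the number of indices known to some users but not to all. The \emph{nullity} of a family of vectors is its size minus its rank, and it cannot decrease when vectors are added. We write $\oplus$ for symmetric difference.

\subsection{The Cost of Staying in Step}
Let the decoder learn $Z$ by queries. An index is \emph{available} if some user knows it and it has not been queried. A query takes the smallest available index $i$ and returns a report. An \emph{honest} query reports $Z_i$. A \emph{lazy} query does the same, except that a shared index is \emph{withheld} with probability $\beta$, independently, and is then reported as unshared. After each report, all transfers justified by the reports so far are made, in a fixed order.

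The \emph{lazy schedule} with parameters $(T,\beta)$ has $N=\lfloor k/T\rfloor$ phases. Phase $t$ has two parts.
\begin{enumerate}
\item Make lazy queries until $T$ have been made or no index is available. The moment reached is the \emph{checkpoint} of the phase.
\item Correct the withheld reports and make the resulting transfers. Then make honest queries until $tT$ queries have been made in all, or no index is available.
\end{enumerate}
After phase $N$, finish with honest queries. This schedule only reorders the transfers, so it ends in the usual final state.

Call the decoder \emph{$W$-synchronized} if the following holds for every lazy schedule: $\E\,\omega\le W$ at the end, and at each checkpoint the spread exceeds $W$ with probability at most $1/8$.

\begin{lem}\label{lem:lazy}
Let $W\ge\sqrt k$ and $0<\eta'\le1/2$. If a $W$-synchronized decoder fails with probability at most $\eta'$, then
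$W\ge c\min\{k,(k^2\ln(k/\eta'))^{1/3}\}$.
\end{lem}
\begin{IEEEproof}
Take $T=\lceil4W/(1-\rho)\rceil$. We may assume $N\ge2^{16}$, since otherwise $W\ge ck$. Take
\[
\beta=\min\left\{1,\sqrt{\frac{(1-\rho)\ln(N/\eta')}{2\rho T}}\right\}.
\]
Let $Q$ be the size of $\bigcup_jK_j$ in the final state. It is a function of $Z$, and $\Pr(Q<k)\le\eta'$. When all reports are correct, no index is available exactly when $Q$ queries have been made. Call phase $t$ \emph{reached} if it starts after exactly $(t-1)T$ queries. This is the event $Q\ge(t-1)T$, which has probability at least $1/2$.

Condition on the history before a reached phase $t$. The unqueried $Z_i$ are still i.i.d. Whether the available indices run out before $T$ more queries are made is a function of a sequence of $T$ i.i.d.\ reports. Let $s_t$ and $s'_t$ be the probabilities of this event under honest and lazy reports, respectively. Set both to zero if the phase is not reached. Then
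\[
\sum_t\E\,s_t=\sum_t\Pr\big((t-1)T\le Q<tT\big)\le\eta'.
\]
The likelihood ratio of $T$ lazy reports to $T$ honest reports has second moment $(1+\beta^2\rho/(1-\rho))^T\le(N/\eta')^{1/2}$ under the honest law. By Cauchy--Schwarz, $s'_t\le(N/\eta')^{1/4}s_t^{1/2}$. By concavity,
\[
\frac1N\sum_t\E\,s'_t\le(\eta'/N)^{1/4}\le\frac1{16}.
\]
Since $T\ge\sqrt k$, the probability that fewer than $(1-\rho)T/2$ of $T$ lazy reports say ``unshared'' is also at most $1/16$.

Call a phase \emph{productive} if it makes $T$ lazy queries, at least $(1-\rho)T/2$ of them report ``unshared'', and the spread at its checkpoint is at most $W$. Averaged over $t$, this has probability at least $\frac12-\frac1{16}-\frac1{16}-\frac18=\frac14$. At the checkpoint of a productive phase, at least $(1-\rho)T/4$ of the indices just reported as unshared are known to all users.

The earlier history and the reports of the phase determine whether it is productive and which indices these are. Given this information, each such index was withheld with probability $\beta\rho/(1-\rho+\beta\rho)\ge\beta\rho$, and in that case it is wasted. Different phases query different indices. Hence
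\[
W\ge\E\,\omega\ge\frac N4\cdot\frac{(1-\rho)T}{4}\cdot\beta\rho\ge c\beta k.
\]
If $\beta=1$, we are done. Otherwise $W^3\ge ck^2\ln(N/\eta')$. If $W\le k^{3/4}$, then $N\ge k^{1/5}$ and the claim follows. If $W>k^{3/4}$, then also $W^3\ge ck^2\ln k$, and we add the two bounds.
\end{IEEEproof}

\subsection{Synchronization of the Peeling Decoder}
\begin{lem}\label{lem:peel}
Let $m=2$ and $\gamma=(1-p)/(1-p/2)$. For each user, keep every received generator column independently with probability $\gamma$, and adjoin the unit vectors of the shared indices. If both families have expected nullity at most $\Delta$, then the peeling decoder is $O(\Delta)$-synchronized.
\end{lem}
\begin{IEEEproof}
Let $\cZ$ be the set of shared indices, and let $\nu_j$ be the expected nullity for user $j$ given $Z$. Let $n_j(S)$ count the received columns of user $j$ that are supported in $S$. Vectors supported in $S$ have rank at most $|S|$. Hence, for all $S$ simultaneously,
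\[
\gamma\,n_j(S)\le|S\setminus\cZ|+\nu_j.
\]
Consider any state of the decoder, and let $t_j$ be the number of transfers made to user $j$. Every other bit of $K_j$ was recovered by its own column supported in $K_j$, so $n_j(K_j)\ge|K_j|-t_j$. With $K=K_1\cup K_2$ and $P'=|(K_1\oplus K_2)\setminus\cZ|$, we have
\[
\sum_j\big(|K_j\cap\cZ|-t_j\big)=|K\cap\cZ|+\omega,\qquad\sum_j|K_j\setminus\cZ|=2|K\setminus\cZ|-P'.
\]
Therefore $\gamma(|K\cap\cZ|+\omega)\le(1-\gamma)(2|K\setminus\cZ|-P')+\nu_1+\nu_2$. Multiplying by $1-p/2$ gives
\[
(1-p)\,\omega+\tfrac p2P'\le p|K|-|K\cap\cZ|+\nu_1+\nu_2.
\]
A lazy schedule does not look at $Z_i$ before $i$ enters $K$. So, at a checkpoint or at the end, the event $i\in K$ is independent of $Z_i$, and $\E|K\cap\cZ|=p\,\E|K|$. It follows that $\E\,\omega\le2\Delta/(1-p)$ and $\E P'\le4\Delta/p$.

At a checkpoint, no index of $K_1\oplus K_2$ has been reported as shared. Given the earlier history and the reports of the phase, each of these indices is thus unshared with probability at least $1-p$. The expected spread is at most $\E P'/(1-p)$, and Markov's inequality completes the proof.
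\end{IEEEproof}

\subsection{Synchronization of the Turbo Decoder}
The preceding count fails for the turbo decoder, which can use columns that involve many unknown bits. We show instead that all its states lie close to a small family of sets that is determined by a subsample of $Z$. As in the theory of $\epsilon$-nets \cite{HW}, the remaining randomness can then be applied to the whole family. We use two known facts.

\emph{Fact 1} (Sudakov minoration for random signs \cite{Tal}). There is an absolute constant $c_0>0$ such that, if the finite sets $S_1,\dots,S_M$ satisfy $|S_a\oplus S_b|\ge h$ for $a\ne b$, and the $\sigma_i$ are independent uniform signs, then
\[
\E\max_a\sum_{i\in S_a}\sigma_i\ge c_0\min\{\sqrt{h\ln M},\,h\}.
\]

\emph{Fact 2} (Samorodnitsky \cite{Sam}). Erase each coordinate of a binary linear code $\cC'$ independently with probability $\epsilon$. Let $d$ be the dimension of the subcode supported on the erased set. Then
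\[
\sum_{u\in\cC'}(2^\epsilon-1)^{|\supp u|}\le2^{\E d}.
\]
For completeness, here is a proof of Fact 2. The function $\Phi(x)=\sum_{u\in\cC'}\prod_ix_i^{u_i}$ is nonnegative when all $|x_i|\le1$, by the MacWilliams identity. With the other coordinates in $[0,1]$, it therefore equals $a(1+tx_i)$ for some $a>0$ and $t\in[0,1]$. Concavity gives $1+(2^\epsilon-1)t\le(1+t)^\epsilon$. So replacing $x_i=2^\epsilon-1$ by a Bernoulli-$\epsilon$ variable does not decrease $\E\ln\Phi$. Doing so in every coordinate proves the fact.

Let $\cC_j\subseteq\mathbb F_2^k$ be the code orthogonal to the columns received from user $j$, and let $r_j(S)$ be the dimension of its projection onto $S$. The function $r_j$ is monotone and submodular. For the turbo decoder, $\cl_j(S)=\{i:r_j(S\cup\{i\})=r_j(S)\}$. Put $\nul_j(A)=|A|-r_j(A)$. Since nullity is monotone,
\begin{equation}\label{eq:null}
|A\cap S|\le r_j(A\cap S)+\nul_j(A)\le r_j(S)+\nul_j(A)\qquad\text{for all }A,S.
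\end{equation}

\begin{lem}\label{lem:turbo}
Let $m\in\{2,3\}$ and $\Delta\ge\sqrt k$. Let $A$ contain each index independently with probability $q$. If $\E\,\nul_j(A)\le\Delta$ for every $j$, then the turbo decoder is $O(\Delta)$-synchronized.
\end{lem}
\begin{IEEEproof}
We drop the subscript $j$ when only one user is involved.

\emph{Step 1: All states are tight.}
Let $\cZ_j$ be the set of indices at which $j$ belongs to a pair. It has density $2q$. Form $Y_j$ by keeping each element of $\cZ_j$ with probability $3/4$, independently for all elements and users, and let $\bar Y_j=\cZ_j\setminus Y_j$.

There are two ways to obtain a set with the law of $A$. We can keep each element of $Y$ with probability $2/3$. Or we can keep all of $\bar Y$ and each element of $Y$ with probability $1/3$. Let $\nu$ and $\nu'$ be the respective expected nullities given $(Y,\bar Y)$. Both have mean at most $\Delta$, and $\nu$ depends only on $Y$. By (\ref{eq:null}), for all $S$,
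\begin{align}
\tfrac23|S\cap Y|&\le r(S)+\nu,\label{eq:a}\\
|S\cap\bar Y|+\tfrac13|S\cap Y|&\le r(S)+\nu',\label{eq:b}\\
\tfrac12|S\cap\cZ|&\le r(S)+\tfrac12(\nu+\nu'),\label{eq:c}
\end{align}
where (\ref{eq:c}) is the average of the first two.

Consider any reachable state. Let $P$ be the number of shared indices known to exactly one user of their pair. The sum $\sum_jr_j(K_j)$ starts at zero, and each transfer raises it by one. Hence
\begin{equation}\label{eq:balance}
\sum_j\Big(r_j(K_j)-\tfrac12|K_j\cap\cZ_j|\Big)=-\omega-\tfrac12P.
\end{equation}
By (\ref{eq:c}), $\omega+P/2\le\frac12\sum_j(\nu_j+\nu_j')$. In particular, $\E\,\omega\le m\Delta$ for every schedule.

It remains to bound the spread. With probability at least $15/16$, all $\nu_j$ and $\nu'_j$ are at most $96\Delta$. On this event $P=O(\Delta)$. Also, by (\ref{eq:c}) and (\ref{eq:balance}), every set $K=K_j$ in every reachable state is \emph{tight}, meaning that
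\[
K=\cl(K)\quad\text{and}\quad r(K)\le\tfrac12|K\cap\cZ|+192\Delta.
\]
For tight $K$, (\ref{eq:b}) gives $|K\cap\bar Y|\le\frac13|K\cap Y|+O(\Delta)$. So there is a constant $\kappa_1$ with
\begin{equation}\label{eq:tightY}
r(K)\le\tfrac23|K\cap Y|+\kappa_1\Delta.
\end{equation}

\emph{Step 2: Small families determined by $Y$.}
This step uses only $Y$ and the bound $\nu\le96\Delta$. Let
\[
\mathcal T=\{S\subseteq Y:\ r(S)\le\tfrac23|S|+\kappa_1\Delta\}.
\]
Draw uniform signs $\sigma_i$, and put each $i\in Y$ into $A'$ with probability $(2+\sigma_i)/3$. Unconditionally, $A'$ keeps each element of $Y$ independently with probability $2/3$. By (\ref{eq:null}), every $S\in\mathcal T$ satisfies
\[
\tfrac13\sum_{i\in S}\sigma_i=\E\big[|A'\cap S|\,\big|\,\sigma\big]-\tfrac23|S|\le\E[\nul(A')\mid\sigma]+\kappa_1\Delta.
\]
Thus $\E\max_{S\in\mathcal T}\sum_{i\in S}\sigma_i\le3(96+\kappa_1)\Delta$. Put $h=4(96+\kappa_1)\Delta/c_0$, and let $\mathcal N$ be a maximal subfamily of $\mathcal T$ whose members differ pairwise in at least $h$ elements. By Fact 1, $|\mathcal N|\le e^h$. By maximality, every member of $\mathcal T$ differs from some member of $\mathcal N$ in at most $h$ elements.

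Put $h'=2h+(96+\kappa_1)\Delta$. For $S\in\mathcal N$, let $F(S)$ be a subset of $[k]$ of largest size among those that contain $S$ and have rank at most $r(S)+h'$. Define
\[
\mathcal U=\{F(S)\cap\supp u:\ S\in\mathcal N,\ u\in\cC,\ |S\cap\supp u|\le h\}.
\]
To bound $|\mathcal U|$, apply Fact 2 with $\epsilon=1/3$ to the projection of $\cC$ onto $S$. By (\ref{eq:null}),
\[
\E d=r(S)-\E\,r(A'\cap S)\le r(S)-\tfrac23|S|+\nu=O(\Delta).
\]
So this projection has at most $(2^{1/3}-1)^{-h}2^{O(\Delta)}$ words of weight at most $h$. Each extends to a word of the projection onto $F(S)$ in at most $2^{h'}$ ways. Hence $|\mathcal U|\le e^{O(\Delta)}$.

\emph{Step 3: Large sets in these families contain many shared indices.}
Fix $j\ne j'$, and let $\cZ_{jj'}\subseteq\cZ_j\cap\cZ_{j'}$ be the set of indices at which $\{j,j'\}$ is a block. Condition on $(Y_j,Y_{j'})$, with $\nu_j,\nu_{j'}\le96\Delta$. The events $i\in\cZ_{jj'}$ remain independent. Each has conditional probability at least $p/16$, because each of the four patterns of membership of $i$ in $(Y_j,Y_{j'})$ occurs jointly with it with probability at least $p/16$. So $\E\,e^{-|U\cap\cZ_{jj'}|}\le e^{-p|U|/32}$ for any fixed set $U$.

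Consider the sets in $\mathcal U_j$ and $\mathcal U_{j'}$, together with all $F_j(S)\oplus F_{j'}(S')$ for $S\in\mathcal N_j$ and $S'\in\mathcal N_{j'}$. They are determined by the conditioning, and there are at most $e^{\kappa_2\Delta}$ of them for a constant $\kappa_2\ge1$. By Markov's inequality and a union bound, except with probability $e^{-\kappa_2\Delta}$, each of them satisfies
\begin{equation}\label{eq:hit}
\tfrac p{32}|U|\le|U\cap\cZ_{jj'}|+2\kappa_2\Delta.
\end{equation}
With probability at least $7/8$, both the event in Step 1 and (\ref{eq:hit}) for all pairs hold. We assume this from now on.

\emph{Step 4: Every tight set is close to some $F(S)$.}
Let $K$ be tight. By (\ref{eq:tightY}), $K\cap Y\in\mathcal T$. Choose $S\in\mathcal N$ with $|S\oplus(K\cap Y)|\le h$, and let $F=F(S)$. By (\ref{eq:a}) and (\ref{eq:tightY}),
\[
r(K\cup S)\le r(K)+h\le\tfrac23|S|+2h+\kappa_1\Delta\le r(S)+h'.
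\]
The choice of $F$ therefore gives $|F|\ge|K|$. By submodularity,
\[
r(F\cup K)\le r(K\cup S)+r(F)-r(S)\le r(K)+h+h'.
\]
Applying (\ref{eq:c}) to $F\cup K$ and using the tightness of $K$, we get $|(F\setminus K)\cap\cZ|=O(\Delta)$.

Since $K=\cl(K)$, a uniform word of $\cC$ that vanishes on $K$ has a uniform bit at each index outside $K$. So some such word $u$ is nonzero on at least half of $F\setminus K$. Its weight on $S$ is at most $|S\setminus K|\le h$. Thus $U=F\cap\supp u$ belongs to $\mathcal U$ and is contained in $F\setminus K$. By (\ref{eq:hit}), $|F\setminus K|\le2|U|=O(\Delta)$. Since $|F|\ge|K|$, we conclude that $|F\oplus K|=O(\Delta)$.

\emph{Step 5: The spread is small.}
In any reachable state, approximate $K_j$ and $K_{j'}$ by $F_j$ and $F_{j'}$ as in Step 4. Then
\[
|(F_j\oplus F_{j'})\cap\cZ_{jj'}|\le P+O(\Delta)=O(\Delta).
\]
By (\ref{eq:hit}), $|F_j\oplus F_{j'}|=O(\Delta)$, and hence $|K_j\oplus K_{j'}|=O(\Delta)$. So, with probability at least $7/8$, every reachable state has spread $O(\Delta)$.
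\end{IEEEproof}

\subsection{Using the Corner Points}
Consider the corner point of user $j$, and let $A$ be the set of indices at which $\{j,j'\}$ is a block. Let $R_j$ be the nullity of the $n_j$ columns received from $j$ together with the unit vectors indexed by $A$. Then
\[
R_j=n_j+|A|-k+d_j,\qquad d_j=\dim\{u\in\cC_j:\ u\text{ vanishes on }A\},
\]
and $\nul_j(A)\le R_j$.

ML decoding succeeds only if no nonzero source difference is consistent with the received symbols and the correlation. For $m=2$, this forces $d_j=0$. For $m=3$, consider differences that vanish for user $j'$. The components for $j$ and $j''$ range over a space of dimension at least $d_j+k-n_{j''}$, subject to $|\cZ_{j''}|$ further linear constraints. So success forces $d_j\le n_{j''}+|\cZ_{j''}|-k$.

Both $n_j+|A|$ and $n_{j''}+|\cZ_{j''}|$ have mean $(1+\delta)k$ and variance $O(k)$. By Chebyshev's inequality, there is a constant $\kappa_3$ with
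\begin{equation}\label{eq:R}
\Pr\big(R_j>2\delta k+\kappa_3\sqrt k\big)\le\eta+0.01\le0.06.
\end{equation}

We now couple this corner point to the symmetric point. In settings (ii) and (iii), user $j$ has the same channel at both points, so we use the same erasure pattern. The set $A$ then has density $q$. In setting (i), we obtain the symbols received at the corner by keeping each symbol received at the symmetric point with probability $(1-p+\delta)/(1-p/2+\delta)\ge\gamma$. The set $A$ then has density $p$.

Condition on the generator matrices and on the erasure patterns at the symmetric point. The following events are bad.
\begin{itemize}
\item The conditional failure probability at the symmetric point exceeds $2\eta$. By Markov's inequality, this has probability at most $1/2$.
\item For some $j$, the event in (\ref{eq:R}) has conditional probability above $1/2$. This has probability at most $0.12m\le0.36$.
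\item More than $3k$ symbols are received from some user. This has probability $o(1)$.
\end{itemize}
Fix a realization that avoids all three. Then $R_j$ is a function of at most $4k$ independent binary variables, each of which changes it by at most one. Its variance is at most $k$, so its mean is within $\sqrt k$ of any median. Therefore
\[
\E R_j\le\Delta:=2\delta k+(\kappa_3+1)\sqrt k\qquad\text{for all }j.
\]
Lemma~\ref{lem:peel} in setting (i), or Lemma~\ref{lem:turbo} in settings (ii) and (iii), shows that the decoder at the symmetric point is $O(\Delta)$-synchronized. Lemma~\ref{lem:lazy} with $\eta'=2\eta$ gives $\Delta\ge c\min\{k,(k^2\lambda)^{1/3}\}$. For large $k$, the term of order $\sqrt k$ in $\Delta$ is negligible, and the theorem follows. \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{SW} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~19, no.~4, pp. 471--480, 1973.
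\bibitem{YPN09} A.~Yedla, H.~D. Pfister, and K.~R. Narayanan, ``Can iterative decoding for erasure correlated sources be universal?'' in \emph{Proc. 47th Allerton Conf.}, 2009, arXiv:0910.1123.
\bibitem{Luby} M.~Luby, ``LT codes,'' in \emph{Proc. 43rd IEEE Symp. Foundations of Computer Science}, 2002.
\bibitem{YPN10} A.~Yedla, H.~D. Pfister, and K.~R. Narayanan, ``LDPC code design for transmission of correlated sources across noisy channels without CSIT,'' 2010, arXiv:1007.0931.
\bibitem{YPN11} A.~Yedla, H.~D. Pfister, and K.~R. Narayanan, ``Universality for the noisy Slepian-Wolf problem via spatial coupling,'' 2011, arXiv:1105.6374.
\bibitem{YJNP} A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, ``A simple proof of threshold saturation for coupled vector recursions,'' 2012, arXiv:1208.4080.
\bibitem{KRU} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' 2012, arXiv:1201.2999.
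\bibitem{KU} S.~Kudekar and R.~Urbanke, ``Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation,'' 2026, arXiv:2612.39978.
\bibitem{PSS} M.~Peleg, A.~Sanderovich, and S.~Shamai, ``On extrinsic information of good codes operating over discrete memoryless channels,'' 2005, arXiv:cs/0504028.
\bibitem{RVF} N.~Rahnavard, B.~N. Vellambi, and F.~Fekri, ``Rateless codes with unequal error protection property,'' \emph{IEEE Trans. Inform. Theory}, vol.~53, no.~4, 2007.
\bibitem{AU} V.~Aref and R.~Urbanke, ``Universal rateless codes from coupled LT codes,'' 2011, arXiv:1108.0535.
\bibitem{JL} S.~Janson and M.~J. Luczak, ``A simple solution to the $k$-core problem,'' \emph{Random Structures \& Algorithms}, vol.~30, 2007.
\bibitem{HW} D.~Haussler and E.~Welzl, ``$\epsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol.~2, 1987.
\bibitem{Tal} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014, chapter on Bernoulli processes.
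\bibitem{Sam} A.~Samorodnitsky, ``An improved bound on $\ell_q$ norms of noisy functions,'' 2020, arXiv:2010.02721.
\end{thebibliography}
\end{document}
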